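\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{The Sliding-Window Overhead of Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krauthgamer and Sapir turned one-pass $(1+\eps)$-approximation algorithms for Schatten $p$-norms of row-order streams into sliding-window algorithms, and asked whether the resulting space overhead can be avoided. We show that in general it cannot, and we determine it at high accuracy, up to factors polylogarithmic in the window length.

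Suppose that rows have $m$ entries and the window has at least $(m/\eps)^2$ rows. Let $\kappa=\max\{1,\frac32-\frac2p\}$ for finite $p$, and $\kappa=2$ for the spectral norm. For every fixed $p\ne2$, large $m$ and $\eps\le c_pm^{\kappa-2}$, the space complexity is $\tilde\Theta(m^\kappa/\eps)$ bits in a sliding window and $\tilde\Theta(m^2)$ bits in one pass. For the spectral norm this covers all $\eps$ below an absolute constant. For larger $\eps$, a sliding-window algorithm with $\tilde O(m^2)$ bits exists. The deterministic sliding-window complexity is $\tilde\Theta(m^2/\eps)$ for every fixed $p\neq2$ and all $\eps\le c_p$.
\end{abstract}

\noindent\textbf{Keywords:} Sliding windows, row-order streams, Schatten norms, space lower bounds

\section{Introduction}

When the rows of a data matrix arrive over time, it is common that only the recent ones matter. In the sliding-window row-order model \cite{DGIM,BDM}, an algorithm reads rows of length $m$ one by one and answers questions about the matrix $A$ formed by the last $n$ rows. In the one-pass model, the stream has at most $n$ rows and none of them expires.

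For $0<p<\infty$, the \emph{Schatten $p$-norm} of $A$ is $\|A\|_{S_p}=(\sum_i\sigma_i^p)^{1/p}$, where the $\sigma_i$ are the singular values. The case $p=1$ is the nuclear norm, $p=2$ is the Frobenius norm $\|A\|_F$, and $p=\infty$ is the spectral norm $\|A\|$. All of them are determined by the Gram matrix $B=A^\top A$, through
\[
\|A\|_{S_p}^2=\|B\|_{S_q},\qquad q=p/2.
\]
A one-pass algorithm can therefore compute them from $O(m^2\log n)$ stored bits, at any accuracy.

Krauthgamer and Sapir \cite{KS} proved that for finite $p$ these norms fit the smooth-histograms technique \cite{BO}. As a result, any one-pass algorithm can be run on a sliding window, with its space multiplied by $\tilde O(1/\eps)$ for $p\le2$ and by $\tilde O(p\,\eps^{-p/2})$ for $p\ge2$. They left open whether this overhead can be avoided, as Woodruff and Zhou \cite{WZ} avoided it for vector norms.

The $\Omega(\eps^{-1}\log^2n)$ bound for counting \cite{DGIM} applies already to one column. It does not grow with $m$, however, so it allows the window to cost only an additive $\tilde O(1/\eps)$ bits. We show that for $p\ne2$ and small $\eps$ the true cost is $\tilde\Theta(m^{\kappa}/\eps)$, where
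\[
\kappa=\kappa(p)=
\begin{cases}
1 & 0<p\le4,\\
\frac32-\frac2p & 4\le p<\infty,\\
2 & p=\infty.
\end{cases}
\]

\paragraph{Conventions.}
Entries are integers of magnitude at most $n^{c_0}$ for a fixed $c_0\ge5$, and $m,1/\eps\le\poly(n)$. At each fixed time, an algorithm must output $(1\pm\eps)\|A\|_{S_p}$ with probability at least $2/3$. Its space is the number of bits kept between consecutive rows, and we do not optimize running time. The notations $\tilde O$ and $\tilde\Theta$ hide $\polylog(n)$ factors, and $\MI(\cdot\,;\cdot)$ is mutual information in nats.

\subsection{Technical Contribution}

The lower bounds come from a game with a single message. The sender holds a small perturbation of a large multiple of the identity, and the receiver may add a positive semidefinite (PSD) matrix to it.

\begin{definition}
Let $K\ge1$ be an integer, and let $W$ be a random symmetric $m\times m$ matrix with $\|W\|\le1$. A \emph{$(K,\eps,\delta)$-summary} of $W$ is a random variable $M$, computed from $W$ and independent randomness, together with a decoder. For every value of $W$ and every $0\preceq C\preceq4KmI$, the decoder must output from $(M,C)$ the value
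\[
(1\pm4\eps)\,\|4KI+W+C\|_{S_q}
\]
with probability at least $1-\delta$. The \emph{cost} of the summary is $\MI(W;M)$.
\end{definition}

A one-pass algorithm has to pay for one summary, whereas a sliding-window algorithm has to pay for $K\log n$ of them.

\begin{lemma}\label{lem:reduction}
Let $m\ge8$, $\eps\le\frac12$, $K\le1/\eps$, $n\ge(m/\eps)^2$ and $\delta>0$. For every $W$, an $s$-bit sliding-window algorithm for the Schatten $p$-norm yields a $(K,\eps,\delta)$-summary of cost $O_\delta(s/(K\log n))$. An $s$-bit one-pass algorithm yields one of cost $O_\delta(s)$. For deterministic algorithms both statements hold with $\delta=0$.
\end{lemma}

The main work is to find how large $K$ can be while summaries still cost $\Omega(m^2)$.

\begin{proposition}\label{prop:large}
There is an absolute constant $c>0$ such that for every $m\ge1/c$ some $W$ has the following property. If $p\in(0,\infty]$ and $1\le K\le c\min\{1/\eps,\,p/\log m\}$, then every $(K,\eps,c)$-summary of $W$ costs at least $cm^2$.
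\end{proposition}

\begin{proposition}\label{prop:fixed}
For every finite $p\ne2$ there is $c=c(p)>0$ such that for every $m\ge1/c$, the following summaries of some $W$ cost at least $cm^2$:
\begin{enumerate}
\item[(i)] every $(K,\eps,c)$-summary with $1/c\le K\le c\,m^{\kappa-2}/\eps$;
\item[(ii)] every $(K,\eps,0)$-summary with $1/c\le K\le c/\eps$.
\end{enumerate}
\end{proposition}

In Proposition~\ref{prop:large}, $W$ is the projection onto a random subspace. The receiver holds a Gaussian matrix that may have a weak rank-one spike inside this subspace. The spike is too weak to be detected in the whole space, but it raises the top eigenvalue within the subspace. We show that detecting it takes $\Omega(m^2)$ information about $W$.

In Proposition~\ref{prop:fixed}, the receiver adds a multiple of a random projection $\Pi$ and reads $\Tr(\Pi W)$ from the first-order change of the norm. We take $\Pi$ of rank about $m/2$ for $p\le4$ and of rank one for $p>4$, which gives the two finite branches of $\kappa$.

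\subsection{Main Results}

Combining the propositions with Lemma~\ref{lem:reduction}, for the largest admissible $K$, gives our lower bounds.

\begin{theorem}\label{thm:lower}
Let $n\ge(m/\eps)^2$. For every $p\in(0,\infty]\setminus\{2\}$ there is $c_p>0$ such that for $m\ge1/c_p$, approximating the Schatten $p$-norm in a sliding window requires
\begin{enumerate}
\item $\Omega_p(m^\kappa\eps^{-1}\log n)$ bits for randomized algorithms, if $\eps\le c_pm^{\kappa-2}$;
\item $\Omega_p(m^2\eps^{-1}\log n)$ bits for deterministic algorithms, if $\eps\le c_p$.
\end{enumerate}
Moreover, there is an absolute $c>0$ such that for $m\ge1/c$, $\eps\le c$ and $p\ge c^{-1}\log m$, randomized algorithms require $\Omega(m^2\min\{1/\eps,\,p/\log m\}\log n)$ bits. In each of these three settings, one-pass algorithms require $\Omega(m^2)$ bits, with a constant that depends on $p$ in the first two.
\end{theorem}

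The next theorem shows that the exponent $\kappa$ is the right one.

\begin{theorem}\label{thm:upper}
For every $p\in(0,\infty]$, the Schatten $p$-norm can be approximated in a sliding window by a randomized algorithm with $\tilde O_p(m^2+m^\kappa/\eps)$ bits. For even $p$, the bound $\tilde O(pm^2+m^\kappa/\eps)$ holds with constants independent of $p$. Deterministically, $\tilde O_p(m^2/\eps)$ bits suffice, with constants independent of $p$ when $p\ge2$.
\end{theorem}

Define the \emph{optimal overhead} as the ratio of the sliding-window and one-pass space complexities.

\begin{corollary}
Let $n\ge(m/\eps)^2$, and let $m$, $c_p$ and $c$ be as in Theorem~\ref{thm:lower}. The optimal overhead is
\begin{enumerate}
\item $\tilde\Theta_p(m^{\kappa-2}/\eps)$ for $p\ne2$ and $\eps\le c_pm^{\kappa-2}$;
\item $\tilde\Theta_p(1/\eps)$ among deterministic algorithms, for $p\ne2$ and $\eps\le c_p$;
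\item $\tilde\Theta(\min\{p,1/\eps\})$ for even $p\ge c^{-1}\log m$ and $m^{-1/2}\le\eps\le c$.
\end{enumerate}
\end{corollary}

For $p<2$, then, the overhead of \cite{KS} is nearly optimal for deterministic algorithms, while randomization saves a factor of $m$ at high accuracy. For large even $p$, in the range of item~3, the overhead grows linearly in $p$ until it reaches $1/\eps$. Table~\ref{tab} lists the bounds for fixed $p$.

We do not determine the complexity for fixed finite $p$ and $\eps\gg m^{\kappa-2}$. There our bound is $\tilde O_p(m^2)$, and subquadratic algorithms are known for even $p$ and constant $\eps$ \cite{KS}. Our hard instances are tall and dense, so they say nothing about sparse matrices.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|c|}
\hline
Which $p$ & Range of $\eps$ & One pass & Window, previous & Window, tight\\
\hline\hline
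$0<p<2$ & $\eps\le c_p/m$ & $m^2$ & $m^2/\eps$ \cite{KS} & $m/\eps$\\
$2<p\le4$ & $\eps\le c_p/m$ & $m^2$ & $m^2/\eps$ \cite{Yin} & $m/\eps$\\
$4<p<\infty$ & $\eps\le c_pm^{-1/2-2/p}$ & $m^2$ & $m^2/\eps$ \cite{Yin} & $m^{3/2-2/p}/\eps$\\
$p=\infty$ & $\eps\le c$ & $m^2$ & $m^2/\eps$ \cite{Yin} & $m^2/\eps$\\
\hline
$p\ne2$, deterministic & $\eps\le c_p$ & $m^2$ & $m^2/\eps$ \cite{KS,Yin} & $m^2/\eps$\\
\hline
\end{tabular}
\caption{Space in bits, up to $\polylog(n)$ factors, for fixed $p$, large $m$ and $n\ge(m/\eps)^2$. The fourth column lists upper bounds that follow from earlier work.}\label{tab}
\end{table}

\paragraph{Earlier work.}
Braverman et al.\ \cite{BDM} showed that the spectral norm is not smooth, and maintained a spectral approximation of the window with $\tilde O(m/\eps^2)$ rows for well-conditioned streams. Yin et al.\ \cite{Yin} deterministically approximate $B$ to spectral error $\eps'\Tr B$ in space $\tilde O(m/\eps')$. With $\eps'=\eps/m$, this gives space $\tilde O(m^2/\eps)$ for all $p\ge2$. For $p\le2$ the same bound follows by applying \cite{KS} to the exact Gram matrix. So the deterministic part of Theorem~\ref{thm:upper} is not new. The lower bound of \cite{Yin} concerns deterministic algorithms that output a matrix, whereas ours also hold for randomized algorithms that output one number.

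The earlier row-order lower bounds for Schatten norms that we know of are at most linear in $m$ \cite{BCK,BKKS}. Quadratic or nearly quadratic bounds are known for linear sketches and turnstile streams \cite{LW,Yang}, and for finding a top eigenvector \cite{PX}, but these do not apply to estimating a norm in row order. Tight sliding-window bounds for vector norms over large universes appear in \cite{FSW}.

\section{From Sliding Windows to Summaries}

In this section we prove Lemma~\ref{lem:reduction}. The geometrically scaled blocks follow Datar et al.\ \cite{DGIM}, and revealing the later blocks to the receiver is the idea of augmented indexing \cite{MNSW}.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
By taking the median of $O_\delta(1)$ copies, assume that the algorithm errs with probability at most $\delta$. To \emph{insert} a PSD matrix $T$ means to stream the $m$ rows of $T^{1/2}$, rounded to integers. Their Gram matrix is within $m\|T\|^{1/2}+m^2$ of $T$ in spectral norm.

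Let $N=K\lfloor\log_2n\rfloor$, let $W_1,\dots,W_N$ be independent copies of $W$, and put $w_i=n^62^{\lceil i/K\rceil}$. Insert $w_i(I+W_i)$ for $i=N,N-1,\dots,1$, in this order. Let $\Sigma$ be the resulting memory state and $\rho$ the entire random tape. By the chain rule,
\[
\sum_{j=1}^N\MI(W_j;\Sigma\mid W_{<j},\rho)=O_\delta(s).
\]
Fix $j$ whose term is $O_\delta(s/N)$, identify $W$ with $W_j$, and let $M=(\Sigma,W_{<j},\rho)$. Since $W_j$ is independent of $(W_{<j},\rho)$, the cost of $M$ equals this term.

The decoder knows $S=\sum_{i<j}(w_i/w_j)(I+W_i)$. Since $\sum_{i<j}w_i\le(2K-1)w_j$, we have $0\preceq S\preceq(4K-2)I$. The decoder resumes the algorithm and inserts the PSD matrix $w_j((4K-1)I-S+C)$. It then streams zero rows until the window begins at the first row of block $j$. This is possible because $Km\le\sqrt n$, and so $(N+1)m\le n$.

Apart from rounding, the Gram matrix of the window is now
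\[
w_j(4KI+W+C)\succeq3w_jI.
\]
Each matrix inserted in the window has norm at most $nw_j$, so the total rounding error is at most $2n^2\sqrt{w_j}\le2w_j/n$. This changes every eigenvalue by a factor $1\pm1/n$. Hence the squared output of the algorithm, divided by $w_j$, has the required accuracy. All streamed entries are at most $n^5$ in magnitude.

For a one-pass algorithm, use the same construction with $N=1$ and no zero rows. If the algorithm is deterministic, the decoder never errs.
\end{proof}

\section{Lower Bound for Large $p$}

In this section we prove Proposition~\ref{prop:large}. Spiked Gaussian matrices were used by Li and Woodruff \cite{LW} against linear sketches. To handle arbitrary messages, we compute a second moment restricted to pairs of spikes with small overlap, a quantity studied in \cite{FP}. We then justify the restriction by an information bound.

Fix a small absolute constant $\alpha_0$, and let $m$ be large in terms of $\alpha_0$. In this section, constants hidden in $O(\cdot)$ do not depend on $\alpha_0$. Put
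\[
k=\lfloor\alpha_0m\rfloor,\qquad\alpha=k/m,\qquad\theta=40\sqrt\alpha.
\]
Let $X\in\mathbb R^{m\times k}$ and $G\in\mathbb R^{m\times m}$ have independent $N(0,1/m)$ entries, and let $u$ be an independent uniform unit vector in $\mathbb R^k$. Let $P$ be the orthogonal projection onto the column space of $X$, and set
\[
v=Xu,\qquad Y=G+\theta vv^\top.
\]
The vector $v$ has law $N(0,I/m)$ and is independent of $u$. By the standard norm bounds for Gaussian matrices, with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\|X\|\le2,\qquad\|G\|\le3,\qquad\|PGP\|\le3\sqrt\alpha,\qquad\tfrac12\le\|v\|^2\le2.
\end{equation}

The proof uses two lemmas. The first says that little information permits little correlation.

\begin{lemma}\label{lem:gauss}
Let $g$ be a standard Gaussian vector, and let $T$ be a jointly distributed matrix with $\|T\|\le1$. Then $\E\|Tg\|^2\le2\E\|T\|_F^2+4\MI(g;T)$.
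\end{lemma}

\begin{proof}
For a fixed $T$ with singular values $s_i$ and an independent Gaussian vector $g'$,
\[
\log\E e^{\|Tg'\|^2/4}=-\tfrac12\sum_i\log(1-s_i^2/2)\le\tfrac12\|T\|_F^2.
\]
Apply the inequality $\E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\E_\mu e^f$, where $\nu$ is the law of $g$ given $T$ and $\mu$ is the standard Gaussian law. Then average over $T$.
\end{proof}

The second says that a message of low cost does not reveal the spike.

\begin{lemma}\label{lem:tv}
Let $M$ be computed from $X$ and from randomness independent of $(X,u,G)$. If $\MI(X;M)\le k^2$, then the total variation distance between $(M,G)$ and $(M,Y)$ is at most $0.1$.
\end{lemma}

\begin{proof}
Write $\omega=(X,u)$. For a second pair $\omega'=(X',u')$, put
\[
v'=X'u',\qquad Q=X^\top X',\qquad\xi=\langle v,v'\rangle=u^\top Qu'.
\]
For an absolute constant $C_1$ chosen below, call $(\omega,\omega')$ \emph{good} if
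\begin{equation}\label{eq:good}
\|Q\|\le4,\qquad\|Q\|_F^2\le C_1k^2/m,\qquad|\xi|\le\sqrt{C_1\alpha}.
\end{equation}

\emph{Step 1: two posterior samples are usually good.}
Let $U$ be an independent uniformly random orthogonal $k\times k$ matrix with columns $u_i$. Given $U$, the vectors $Xu_i$ are independent. Therefore
\[
k^2\ge\MI(XU;M\mid U)\ge\sum_i\MI(Xu_i;M\mid U)=k\,\MI(v;M\mid u)\ge k\,\MI(v;M),
\]
where the last step uses that $v$ is independent of $u$. Next, $\MI(\omega;Y\mid M)$ is at most the expected KL divergence of the law of $Y$ given $\omega$ from the law of $G$. This equals $\frac12m\theta^2\E\|v\|^4=O(k)$. Hence
\[
\MI(v;M,Y)=O(k),\qquad\MI(X;M,Y)=O(k^2).
\]

Draw $\omega'$ from the law of $\omega$ given $(M,Y)$, conditionally independently of $\omega$. Then $\omega'$ has the same marginal law as $\omega$, and by data processing the last two bounds hold with $\omega'$ in place of $(M,Y)$. Let $\chi$ be the indicator of $\|X'\|\le2$. Apply Lemma~\ref{lem:gauss} to $\sqrt m\,v$ with $T=\chi v'^\top/2$, and to the vector of entries of $\sqrt m\,X$ with $T=\chi I_k\otimes X'^\top/2$. This gives
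\[
\E[\chi\xi^2]=O(\alpha),\qquad\E[\chi\|Q\|_F^2]=O(k^2/m).
\]
By Markov's inequality and \eqref{eq:typical}, the pair is good with probability at least $0.99$, for some $C_1$ that does not depend on $\alpha_0$.

\emph{Step 2: a restricted second moment.}
In this step, let $\omega$ and $\omega'$ instead be independent samples given $M$ alone. Then $u,u'$ are independent uniform unit vectors, independent of $Q$. We claim that
\begin{equation}\label{eq:second}
\E\big[e^{m\theta^2\xi^2}\mathbf 1_{\rm good}\big]\le1.01.
\end{equation}
Fix $Q$ satisfying the first two conditions in \eqref{eq:good}, with singular values $s_i$. For every vector $a$ we have $\E e^{\langle u,a\rangle}\le e^{\|a\|^2/(2k)}$. So replacing $u$ and then $u'$ by $N(0,I/k)$ vectors can only increase $\E e^{t\xi}$. For $|t|\le k/8$ this yields
\[
\E e^{t\xi}\le\prod_i(1-t^2s_i^2/k^2)^{-1/2}\le e^{t^2\|Q\|_F^2/k^2}\le e^{C_1t^2/m}.
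\]
Let $x_0=\sqrt{C_1\alpha}$ and $b=\frac18\sqrt{\alpha/C_1}$. For $0\le x\le x_0$ the choice $t=bmx$ is admissible, and $C_1b\le\frac12$ when $\alpha_0$ is small. Hence $\Pr[|\xi|\ge x]\le2e^{-bmx^2/2}$, and
\[
\E\big[e^{m\theta^2\xi^2}\mathbf 1_{|\xi|\le x_0}\big]
\le1+\int_0^{x_0}4m\theta^2x\,e^{-(b/2-\theta^2)mx^2}dx
\le1+\frac{2\theta^2}{b/2-\theta^2}.
\]
Since $\theta^2=O(\alpha)$ and $b=\Omega(\sqrt\alpha)$, this proves \eqref{eq:second} for small $\alpha_0$.

\emph{Step 3: combining the two.}
Let $\E_0$ denote expectation over $(M,y)$ distributed as $(M,G)$. Let $\mathcal L_\omega(y)$ be the density of $Y$ given $\omega$, relative to the law of $G$. A Gaussian integral gives $\E_0[\mathcal L_\omega\mathcal L_{\omega'}]=e^{m\theta^2\xi^2}$ for fixed $\omega,\omega'$. The density $\mathcal L(M,y)$ of $(M,Y)$ relative to $(M,G)$ is the average of $\mathcal L_\omega(y)$ over $\omega$ given $M$. Conditioning further on $Y=y$ reweights $\omega$ by $\mathcal L_\omega/\mathcal L$.

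Let $\pi(M,y)$ be the probability that two independent samples of $\omega$, given $M$ and $Y=y$, form a good pair. Put $f=\pi\mathcal L$, so that $0\le f\le\mathcal L$. By Step~1, $\E_0f\ge0.99$. Also $\E_0f^2\le\E_0[\pi\mathcal L^2]$, and the latter is exactly the left side of \eqref{eq:second}. Thus $\E_0(f-1)^2\le0.03$, and
\[
\E_0|\mathcal L-1|\le\E_0(\mathcal L-f)+\E_0|f-1|\le0.01+\sqrt{0.03}<0.2.
\]
The total variation distance is half of the left side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Take $W=P$, and let $M$ be a $(K,\eps,c)$-summary. We use it to distinguish $(M,G)$ from $(M,Y)$. Given $Z\in\{G,Y\}$, let $\bar Z=(Z+Z^\top)/2$ and query $C=I+\sqrt\alpha\,\bar Z$. Assume \eqref{eq:typical}, so that $0\preceq C\preceq2I$.

Suppose that $Z=G$. For a unit vector $x$ with $\|(I-P)x\|=y$, we have $x^\top Gx\le3\sqrt\alpha+6y$. Therefore
\[
x^\top(P+\sqrt\alpha\,\bar Z)x\le1-y^2+3\alpha+6\sqrt\alpha\,y\le1+12\alpha.
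\]
If $Z=Y$, the same form at $x=v/\|v\|$ is at least $1-3\alpha+\theta\sqrt\alpha/2=1+17\alpha$.

Hence $\|4KI+P+C\|$ is at most $4K+2+12\alpha$ in the first case, and at least $4K+2+17\alpha$ in the second. The ratio of these bounds is at least $1+5\alpha/(7K)$. The $S_q$-norm is within a factor $m^{2/p}$ of the spectral norm. If $c$ is small in terms of $\alpha_0$, our assumption on $K$ gives
\[
m^{2/p}\cdot\frac{1+4\eps}{1-4\eps}<1+\frac{5\alpha}{7K}.
\]
So the decoder identifies each case with probability at least $1-c-o(1)$. By Lemma~\ref{lem:tv}, $\MI(P;M)=\MI(X;M)>k^2\ge cm^2$.
\end{proof}

\section{Lower Bound for Fixed $p\neq2$}

In this section we prove Proposition~\ref{prop:fixed}. Here $q\ne1$ is fixed and $m$ is large.

Consider the symmetric matrices with zero diagonal and off-diagonal entries $\pm1/(3\sqrt m)$. At least half of them have norm at most $1$. Among those, greedily choose a set $\mathcal W$ in which any two differ in at least a quarter of the off-diagonal entries. Then
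\begin{equation}\label{eq:packing}
|\mathcal W|=2^{\Omega(m^2)},\qquad\|W-W'\|_F^2\ge m/10\quad\text{for distinct }W,W'\in\mathcal W.
\end{equation}
We take $W$ uniform in $\mathcal W$. Let $\Pi$ and $\Pi'$ be independent uniformly random projections of rank $r\le m/2$, and put $\sigma=\sqrt{r/m}$.

We use concentration on the rotation group \cite[Theorem 5.17]{Meckes}: if $f$ is $\ell$-Lipschitz on $SO(m)$ in the Frobenius metric, then $\Pr[|f-\E f|>x]\le2e^{-\Omega(mx^2/\ell^2)}$ under the Haar measure.

\begin{lemma}\label{lem:conc}
Let $\Phi(\Pi,W)$ be smooth and invariant under simultaneous orthogonal conjugation of its arguments. Fix $W$ with $\|W\|\le2$, and suppose that $\|\nabla_W\Phi(\Pi,W)\|\le\gamma$ for all $\Pi$. Then $\E(\Phi-\E\Phi)^4=O(\gamma^4\sigma^4)$.
\end{lemma}

\begin{proof}
Write $\Pi=O\Pi_0O^\top$, and move $O$ along $e^{tZ}O$ with $Z$ antisymmetric. The velocity $Z\Pi-\Pi Z$ is unchanged if $Z$ is replaced by $Z'=\Pi Z(I-\Pi)+(I-\Pi)Z\Pi$, which has rank at most $2r$. By invariance, the derivative of $\Phi$ is $\langle\nabla_W\Phi,\,WZ'-Z'W\rangle$. Its absolute value is at most $4\gamma\|Z'\|_{S_1}\le4\gamma\sqrt{2r}\|Z\|_F$. So $\Phi$ is $O(\gamma\sqrt r)$-Lipschitz in $O$, and concentration applies.
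\end{proof}

\begin{lemma}\label{lem:anti}
There is an absolute constant $c_1>0$ such that for distinct $W,W'\in\mathcal W$ and $U=W-W'$,
\[
\Pr\big[\,|\Tr((\Pi-\Pi')U)|>2c_1\sigma\,\big]\ge c_1.
\]
\end{lemma}

\begin{proof}
For a random orthonormal basis $x_1,\dots,x_m$, the variables $x_i^\top Ux_i$ are exchangeable and sum to $\Tr U=0$. Each has variance $2\|U\|_F^2/(m(m+2))$. Hence $\Tr(\Pi U)$ has mean zero and variance
\[
\frac{2r(m-r)}{m(m-1)(m+2)}\|U\|_F^2=\Omega(\sigma^2).
\]
Its fourth moment is $O(\sigma^4)$ by Lemma~\ref{lem:conc}. Now apply the Paley--Zygmund inequality to the square of $\Tr((\Pi-\Pi')U)$.
\end{proof}

The last lemma isolates the first-order term.

\begin{lemma}\label{lem:taylor}
Let $L\ge4K$, $D=4KI+L\Pi$ and $\beta=q\big((4K+L)^{q-1}-(4K)^{q-1}\big)$. For $W\in\mathcal W$,
\[
\Tr(D+W)^q=\Tr D^q+\beta\Tr(\Pi W)+\Phi(\Pi,W),
\]
where $\Phi$ is invariant as above, $\Phi(\Pi,0)=0$, and $\|\nabla_W\Phi\|=O_q(|\beta|/K)$ on the whole ball $\|W\|\le1$.
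\end{lemma}

\begin{proof}
Define $\Phi=\Tr(D+W)^q-\Tr D^q-q\Tr(D^{q-1}W)$. The identity holds because $\Tr W=0$ on $\mathcal W$. The gradient is $q((D+W)^{q-1}-D^{q-1})$.

Write $q-1=ja$ with $j=\lceil|q-1|\rceil$, so that $|a|\le1$. The map $x\mapsto x^a$ is operator monotone, increasing or decreasing \cite[Chapter V]{Bhatia}. Since
\[
(1-\tfrac1{4K})D\preceq D+W\preceq(1+\tfrac1{4K})D,
\]
we get $\|(D+W)^a-D^a\|\le\|D^a\|/(3K)$. Telescoping the $j$-th powers bounds the gradient by $O_q(\|D^{q-1}\|/K)$. Finally, $\|D^{q-1}\|=O_q(|\beta|)$, because $q\ne1$ and the two eigenvalues of $D$ have ratio at least $2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
We query $C=L\Pi$. In part (i) with $q>2$ we take $(r,L)=(1,4Km^{1/q})$. In all other cases we take $(r,L)=(\lfloor m/2\rfloor,4K)$. Either way,
\[
|\beta|=\Theta_q(L^{q-1}),\qquad\Tr(D+W)^q=O_q(rL^q).
\]
Let $e(\Pi)$ be obtained by raising the decoder's output to the power $q$, subtracting $\Tr D^q$, and dividing by $\beta$. When the decoder succeeds,
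\begin{equation}\label{eq:estimate}
e(\Pi)=\Tr(\Pi W)+\Phi(\Pi,W)/\beta\pm O_q(\eps rL).
\end{equation}

(i) Here $rL=\sigma L\sqrt{rm}\le4\sigma Km^{2-\kappa}$, so the last term of \eqref{eq:estimate} is $O_q(c\sigma)$. By Lemmas~\ref{lem:conc} and~\ref{lem:taylor}, for fixed $W$ the middle term has standard deviation $O_q(\sigma/K)=O_q(c\sigma)$. Its mean may be large, but it cancels between two queries. So for small $c$, the event
\begin{equation}\label{eq:fit}
\big|e(\Pi)-e(\Pi')-\Tr((\Pi-\Pi')W)\big|\le c_1\sigma
\end{equation}
fails with probability at most $c_1/6$.

Say that a member of $\mathcal W$ \emph{fits} $M$ if, substituted for $W$, it violates \eqref{eq:fit} on at most a $c_1/3$ fraction of the pairs $(\Pi,\Pi')$. By Markov's inequality, the true $W$ fits with probability at least $1/2$. By Lemma~\ref{lem:anti}, at most one member fits. Thus $W$ can be recovered from $M$ with probability at least $1/2$, and Fano's inequality with \eqref{eq:packing} gives $\MI(W;M)=\Omega(m^2)$.

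(ii) Integrating the gradient bound gives $|\Phi/\beta|=O_q(\|W\|_{S_1}/K)=O_q(cm)$. Hence \eqref{eq:estimate} reads $e(\Pi)=\Tr(\Pi W)\pm O_q(cm)$, for every fixed $\Pi$ of rank $r$.

For distinct $W,W'\in\mathcal W$, the matrix $U=W-W'$ has $\|U\|_{S_1}\ge\|U\|_F^2/2\ge m/20$. The sum of its $i$ largest eigenvalues is concave in $i$, vanishes at $i=0$ and $i=m$, and has maximum $\|U\|_{S_1}/2$. At $i=\lfloor m/2\rfloor$ it is therefore at least $m/120$. So some $\Pi$ has $\Tr(\Pi U)\ge m/120$. For small $c$, these finitely many queries determine $W$, and $\MI(W;M)=\log|\mathcal W|$.
\end{proof}

\section{Matching Upper Bounds}

In this section we prove Theorem~\ref{thm:upper}. We expand $\Tr B^q$ around a crude deterministic approximation of $B$, and we estimate each term by a product of independent unbiased sketches. Related product estimators appear in \cite{LNW,BCK}.

We use dyadic time intervals of length at most $n$, which come in $h=\lfloor\log_2n\rfloor+1$ levels. Let $X_J$ be the Gram matrix of the rows in $J$. We keep the exact Gram matrix of the unfinished interval on each level, in $\tilde O(m^2)$ bits. The window is a disjoint union of at most $2h$ dyadic intervals, and it meets $O(h)$ \emph{maximal} completed ones. Data attached to a maximal interval is deleted once that interval has fully expired.

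Remembering the time of the last nonzero row lets us assume $B\ne0$. By integrality, every nonzero Gram matrix of stream rows has norm at least $1$.

Our randomized sketches abort if they exceed their space budget. This affects a given query with probability $O(1/n)$, and statements about distributions refer to the run without a budget. We describe the computations over the reals. Using $\polylog(n)$-bit numbers adds a perturbation of norm $2^{-\polylog(n)}$ to each represented matrix. Every compression step is analyzed relative to its own input, so these perturbations only add up. They are negligible for our estimators, which have degree $O(\log n)$ in the random sketches.

\subsection{Two tools}

The first tool uses merge-and-reduce as in \cite{BDM}, with the determinant potential of \cite{CMP}.

\begin{lemma}\label{lem:det}
Let $\eta,\zeta\in[1/\poly(n),1]$. A deterministic algorithm with $\tilde O(m^2/\eta)$ bits provides a matrix $\tilde Y$ with
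\[
0\preceq\tilde Y\preceq Y\preceq(1+\eta)\tilde Y+\zeta I
\]
whenever $Y$ is the Gram matrix of the window, or of a suffix of a dyadic interval that has just been completed.
\end{lemma}

\begin{proof}
Each maximal interval stores a list of time-stamped rows, and $\tilde Y$ is the Gram matrix of the stored rows stamped in the relevant range. An interval of length one stores its row. Put $\eta'=\eta/(2h)$ and $\zeta'=\zeta/n^2$.

When an interval is completed, scan the lists of its two halves from newest to oldest. Let $V$ and $V'$ be the Gram matrices of the rows scanned and output so far, and let $S=V'+\zeta'I$. While $S^{-1/2}(V-V')S^{-1/2}$ has a unit eigenvector $x$ with eigenvalue $\mu>\eta'$, output $\sqrt\mu\,S^{1/2}x$ with the current time stamp.

Each output preserves $V'\preceq V$ and multiplies $\det S$ by $1+\mu$, so there are $O(m\log n/\eta')$ outputs. Whenever the scan advances, $V\preceq(1+\eta')V'+\zeta'I$. Over all levels, the multiplicative error is $(1+\eta')^h\le1+\eta$ and the additive error is $O(n\zeta')\le\zeta$.
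\end{proof}

Take $\eta=\eps$. Then $\|B\|_{S_q}\le(1+\eps)\|\tilde B\|_{S_q}+m\zeta$ for $q\ge1$, and $\Tr B^q\le(1+\eps)^q\Tr\tilde B^q+m\zeta^q$ for $q<1$. With $\zeta$ small, this proves the deterministic part of Theorem~\ref{thm:upper}, and with it the case $p=\infty$.

The second tool bounds products of errors. Say that a mean-zero random matrix $E$ is \emph{dominated} by a random PSD matrix $V$ if
\[
\E\big[(\Tr FE)^2\big]\le\E\|V^{1/2}FV^{1/2}\|_F^2\qquad\text{for every matrix }F.
\]
In that case $SES^\top$ is dominated by $SVS^\top$ for every fixed $S$.

\begin{lemma}\label{lem:word}
Let $E_1,\dots,E_s$ be independent and each dominated by $V$. Let $V_1,\dots,V_s$ be independent copies of $V$, and put $V_{s+1}=V_1$. For fixed matrices $F_i$,
\[
\E\big[(\Tr E_1F_1\cdots E_sF_s)^2\big]\le\E\prod_{i=1}^s\|V_i^{1/2}F_iV_{i+1}^{1/2}\|_F^2.
\]
\end{lemma}

\begin{proof}
The trace is linear in each $E_i$. Replace the $E_i$ one at a time by $V_i^{1/2}G_iV_i^{1/2}$, where $G_i$ has independent standard Gaussian entries. By domination, the second moment does not decrease. Expanding in entries shows that $\E[(\Tr G_1N_1\cdots G_sN_s)^2]=\prod_i\|N_i\|_F^2$ for fixed $N_i$.
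\end{proof}

\subsection{Even $p$}

The next sketch stores heavy directions explicitly, like the snapshots of \cite{Yin}, and samples the entries of the remainder as in \cite{AM}.

\begin{lemma}\label{lem:additive}
Let $\tau\in[1/\poly(n),1]$. With $\tilde O(m^2/\tau)$ bits one can output:
\begin{itemize}
\item a deterministic $\lambda\in[\Tr B/(4m),\,\Tr B/m]$;
\item a deterministic $B_0\succeq0$ such that $D=B-B_0$ satisfies $0\preceq D\preceq\tau\lambda I$;
\item a matrix $\hat D=D+E$, where $E$ is dominated by $(\tau\lambda/\sqrt m)I$.
\end{itemize}
\end{lemma}

\begin{proof}
Run one copy of the following for each of the $O(\log n)$ relevant powers of two $\lambda$. At query time, choose the copy using Lemma~\ref{lem:det} with constant $\eta$.

Let $\Delta=\tau\lambda/(2h)$. When $J$ is completed, write $X_J=X'+X''$, where $X'$ is the spectral part with eigenvalues above $\Delta$. Store $X'$ as at most $\Tr X'/\Delta$ vectors. Keep each entry $x$ of $X''$ independently with probability $\min\{1,mx^2/\Delta^2\}$, and divide it by this probability. Each entry is then unbiased with variance at most $\Delta^2/m$. The expected number of kept entries is at most $m\|X''\|_F^2/\Delta^2\le m\Tr X''/\Delta$. Empty records are not stored. Summing the two parts over the at most $2h$ intervals that form the window gives $B_0$ and $\hat D$.

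For the chosen $\lambda$, the records of all intervals inside the window have expected size $O(hm\Tr B/\Delta)=O(h^2m^2/\tau)$ words. By a Chernoff bound, a budget of this order suffices for them with probability $1-1/n$. Each copy enforces the budget by discarding the records with the earliest left endpoints. In the event just described, the chosen copy never discards a record inside the window.
\end{proof}

In the analysis we rescale so that $\lambda=1$. Let $q\ge1$. Consider a product, in any order, of $s\ge1$ independent copies of $E$, of fixed matrices $N_i$, and of powers of $B$ or $B_0$ whose nonnegative exponents sum to at most $q-1$. We claim that the root mean square (RMS) of its trace is at most
\begin{equation}\label{eq:word}
\tau^s\,m^{\kappa-2}\,\Tr B^q\cdot\prod_i\|N_i\|.
\end{equation}
To see this, let $b=(\Tr B^q/m)^{1/q}\ge\Tr B/m\ge1$, and normalize $\|N_i\|=1$. Let $F$ be a segment between cyclically consecutive copies of $E$, with total exponent $e$. H\"older's inequality gives $\|F\|_{S_{q/e}}\le(m^{1/q}b)^e$, and hence
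\[
\|F\|_F/\sqrt m\le b^e\,m^{\max\{0,\,e/q-1/2\}}.
\]
Over all segments, the exponents of $m$ sum to at most $\max\{0,\frac12-\frac1q\}=\kappa-1$. Lemma~\ref{lem:word} bounds the RMS by $\tau^sb^{q-1}m^{\kappa-1}$, which implies \eqref{eq:word}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} for even $p$]
If $p>1/\eps$, use the deterministic algorithm. Otherwise let $\tau=c\min\{1/q,\,\eps m^{2-\kappa}\}$ for a small absolute constant $c$. Expand $\Tr(B_0+D)^q$ into words. There are $\binom qj$ words with $j$ copies of $D$, and by H\"older's inequality each has trace at most $\tau^j\Tr B^q$ in absolute value. Since $q\tau\le c$, it suffices to keep the words with $j=O(\log n)$.

In each kept word, replace the $i$-th copy of $D$ by the $i$-th of $O(\log n)$ independent sketches $\hat D$. The error of the word is a sum of $2^j-1$ products covered by \eqref{eq:word}. The total relative error therefore has RMS at most
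\[
\big((1+2\tau)^q-1\big)m^{\kappa-2}=O(c\min\{1,q\eps\}).
\]
By Markov's inequality, the $p$-th root of the estimate is $(1\pm\eps)\|A\|_{S_p}$ with probability at least $2/3$. The space is $\tilde O(m^2/\tau)=\tilde O(pm^2+m^\kappa/\eps)$.
\end{proof}

\subsection{All other $p$}

When $q$ is not an integer, $x^q$ is singular at zero, and small eigenvalues require a sketch with relative error. We handle them through the effective dimension $d_t(B)=\Tr B(B+tI)^{-1}$. The basic step combines deflation with random signs, as Hutch++ \cite{Hutch} does.

\begin{lemma}\label{lem:compress}
Given $X\succeq0$ and $H\succ0$, one can sample $\hat X\succeq0$ with mean $X$ and expected rank at most $2\Tr(HX)$. The error $\hat X-X$ is dominated by some $V$ that always satisfies $\|H^{1/2}VH^{1/2}\|_F\le\sqrt2$.
\end{lemma}

\begin{proof}
Change coordinates so that $H=I$. Keep the spectral part of $X$ with eigenvalues at least $1$. Write the rest as $X''=\sum_iu_iu_i^\top$ with orthogonal $u_i$. Let $w=\Tr X''$, and let $y=\sum_i\pm u_i$ with independent random signs.

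If $w\ge1$, replace $X''$ by the average of $r=\lceil w\rceil$ independent copies of $yy^\top$. Since $\mathrm{Var}(y^\top Fy)\le2\|X''^{1/2}FX''^{1/2}\|_F^2$, we can take $V=\sqrt{2/r}\,X''$, and $\|V\|_F^2\le2w/r\le2$.

If $0<w<1$, replace $X''$ by $yy^\top/w$ with probability $w$, and by zero otherwise. Now we can take $V=yy^\top/\sqrt w$, and $\|V\|_F=\sqrt w$.
\end{proof}

\begin{lemma}\label{lem:dim}
For $t\in[1/\poly(n),\poly(n)]$, one can output $(1\pm\eps)d_t(B)$ with probability at least $2/3$ using $\tilde O(m^2+m/\eps)$ bits.
\end{lemma}

\begin{proof}
Run Lemma~\ref{lem:det} with $\eta=1/8$ and $\zeta=t/(8m(1+t))$. For each nonzero $Y$ that it covers, $Y+tI\preceq\frac98(\tilde Y+tI)$. Also $d_t(Y)\le\frac98d_t(\tilde Y)+m\zeta/t$ and $d_t(Y)\ge1/(1+t)$, so $d_t(\tilde Y)\ge d_t(Y)/2$. Define
\[
H(Y)=100h\Big(1+\frac1{\eps\,d_t(Y)}\Big)(Y+tI)^{-1}.
\]
This map is decreasing in the PSD order, and $H(\tilde Y)\preceq3H(Y)$.

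Every completed dyadic interval $J$ has a record $\hat X_J$, initially $X_J$. It is stored as $\operatorname{rank}\hat X_J$ vectors, so a zero record takes no space. Whenever an interval $J'\supseteq J$ is completed, we apply Lemma~\ref{lem:compress} to the record, if it is nonzero. We use the matrix $H(\tilde Y)$, where $Y$ is the Gram matrix of the suffix of $J'$ that begins where $J$ begins.

\emph{Space.}
Fix $J'$ and a level. Let $0=Y_0\preceq Y_1\preceq\cdots$ be the suffix Gram matrices at the left endpoints of that level's intervals, and let $\ell_i=\log\det(I+Y_i/t)$. Concavity gives
\[
\Tr\big((Y_i+tI)^{-1}(Y_i-Y_{i-1})\big)\le\ell_i-\ell_{i-1}.
\]
The inequality $\log(1+x)\le(1+\log(1+x))\frac x{1+x}$ gives $\ell_i\le O(\log n)\,d_t(Y_i)$. The records are unbiased, so their expected total rank on this level is at most
\[
6\sum_{i:\,Y_i\neq0}\Tr\big(H(Y_i)(Y_i-Y_{i-1})\big)
\le O(h)\sum_{i:\,Y_i\neq0}\Big(1+\frac{\log n}{\eps\,\ell_i}\Big)(\ell_i-\ell_{i-1})
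=\tilde O(m+1/\eps).
\]
The last step uses that the nonzero $\ell_i$ lie between $1/\poly(n)$ and $O(m\log n)$.

The matrices $H(\tilde Y)$ are deterministic, so different records are independent. Each has rank at most $m$. By a Chernoff bound, the total rank inside $J'$ is $\tilde O(m+1/\eps)$ with probability $1-n^{-2}$. A union bound covers the $O(n)$ intervals $J'$ that can affect a query.

\emph{Accuracy.}
Let $\hat B$ be the sum of the records of the intervals that form the window. Then $\hat B-B$ is a sum of $T\le2h^2$ martingale differences, one for each compression. Each of these compressions used some $\tilde Y\preceq B$, and thus $H(\tilde Y)\succeq H(B)$.

Second moments of martingale differences add. So $\hat B-B$ is dominated by $V$, defined as $\sqrt T$ times the dominating matrix of a uniformly random step, and $\|H(B)^{1/2}VH(B)^{1/2}\|_F\le2h$. With $R=(\tilde B+tI)^{-1}$, it follows that
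\[
\|R^{1/2}VR^{1/2}\|_F\le\gamma:=0.03\min\{1,\eps\,d_t(B)\}.
\]

The matrix $Z=R^{1/2}(B-\tilde B)R^{1/2}$ has norm at most $1/8$, and
\[
d_t(B)=m-\sum_{j\ge0}(-1)^j\Tr(tR\,Z^j),\qquad\|tR\|\le1.
\]
Keep $O(\log n)$ terms, and replace the factors $Z$ in each term by independent copies of $R^{1/2}(\hat B-\tilde B)R^{1/2}$. We apply Lemma~\ref{lem:word} together with the inequality $\|V_1^{1/2}FV_2^{1/2}\|_F^2\le\|V_1\|_F\|V_2\|_F\|F\|^2$. The error has RMS at most
\[
\sum_{j\ge1}\big((\tfrac18+\gamma)^j-8^{-j}\big)\le2\gamma\le0.06\,\eps\,d_t(B),
\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for the remaining $p$]
Write $q=k+\phi$ with $k=\lfloor q\rfloor$ and $0<\phi<1$. Constants may now depend on $q$. We start from
\[
x^\phi=\frac{\sin\pi\phi}\pi\int_0^\infty\frac x{x+t}\,t^{\phi-1}dt,\qquad0\le x\le\poly(n).
\]
Truncate the integral to $t\in[1/\poly(n),\poly(n)]$. On each range $[s,2s]$, use Gaussian quadrature for the weight $t^{\phi-1}$ with $O(\log n)$ nodes. The quadrature weights are positive and sum to $O(s^\phi)$. The Taylor series of $x/(x+t)$ about $t=3s/2$ converges there with ratio $1/3$, uniformly in $x$. So the total error can be made smaller than any fixed inverse polynomial in $n$.

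Since $\Tr B^q\ge1$, it remains to estimate
\[
\Psi_t=t^\phi\Tr B^{k+1}(B+tI)^{-1}
\]
for $O(\log^2n)$ fixed values of $t$, each to additive error $O(\eps'\Tr B^q)$ with $\eps'=\eps/\polylog(n)$. Medians of independent copies make all these estimates correct simultaneously.

If $k=0$, then $\Psi_t=t^qd_t(B)\le\Tr B^q$, and Lemma~\ref{lem:dim} suffices. So let $k\ge1$. We maintain both estimators below, and choose between them at query time by comparing $t$ with the value $\lambda$ of Lemma~\ref{lem:additive}.

\emph{Case $t\le\lambda$.} Polynomial division gives
\[
\Psi_t=\sum_{i=1}^k(-1)^{k-i}t^{q-i}\Tr B^i+(-1)^kt^qd_t(B).
\]
Each term is at most $\Tr B^q$ in absolute value, because $t\le(\Tr B^q/m)^{1/q}$. Estimate each to relative error $\eps'$, using the even case or Lemma~\ref{lem:dim}. This fits the space bound because $\kappa$ is nondecreasing.

\emph{Case $t>\lambda$.} Use Lemma~\ref{lem:additive} with $\tau=\frac18\min\{1,\eps'm^{2-\kappa}\}$, and rescale so that $\lambda=1$. With $R=(B_0+tI)^{-1}$ we have $\|R\|\le1/t\le1$, and
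\[
\Psi_t=\sum_{j\ge0}(-1)^j\,t^\phi\Tr\big(B^{k+1}R(DR)^j\big).
\]
Keep $O(\log n)$ terms. Replace each factor $D$ by $\hat D$ and each factor $B$ by $B_0+\hat D$, using independent sketches within a term. The error of term $j$ is a sum of fewer than $2^{k+1+j}$ words. In each word, some of the factors $B$ and $D$ have been replaced by copies of $E$.

To apply \eqref{eq:word}, we must absorb $t^\phi$ and bring the exponent of $B$ down to at most $q-1$. The identity $BR=B(B+tI)^{-1}(I+DR)$ and the inequality $t^\phi x^{1-\phi}\le x+t$ give
\begin{equation}\label{eq:absorb}
\|BR\|\le2,\qquad t^\phi BR=B^\phi N\quad\text{with }\|N\|\le2.
\end{equation}
The transposed statements hold for $RB$. There are three kinds of words.
\begin{itemize}
\item If at least two factors $B$ were replaced, the remaining exponent is at most $k-1$, and we use $\|t^\phi R\|\le1$.
\item If exactly one was replaced, then the first or the last $B$ survives, and it is cyclically adjacent to an $R$. The second part of \eqref{eq:absorb} leaves exponent $k-1+\phi=q-1$.
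\item If none was replaced, then $j\ge1$, so the first and the last $B$ are adjacent to different copies of $R$. The two parts of \eqref{eq:absorb} together leave exponent $q-1$.
\end{itemize}
By \eqref{eq:word}, every word has RMS at most $4\tau^{\max\{j,1\}}m^{\kappa-2}\Tr B^q$. Summing over the words and over $j$ gives $O(\tau m^{\kappa-2}\Tr B^q)=O(\eps'\Tr B^q)$. The space is $\tilde O(m^2/\tau)=\tilde O(m^2+m^\kappa/\eps)$.
\end{proof}

\end{document}
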